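\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prelemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VR}{\widehat V_{\mathrm{Riesz}}}
\newcommand{\VL}{\widehat V_{\mathrm{Riesz}}^{\mathrm{LSQR}}}

\title{Validity of the Riesz Variance Estimator:\\ A One-Estimate Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster-robust inference rests on two limit theorems: the coefficient
estimator must be asymptotically normal, and its variance estimator must be
consistent. For the Riesz variance estimator, \citet{chen2026a} proves these
by separate moment calculations supported by six lemmas.

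This paper obtains both from one estimate. The variance estimator is a sum
over pairs of clusters, and its diagonal terms are exactly the squared
cluster scores. The expected sum of squares of all its terms therefore bounds
both its mean squared error and the Lyapunov ratio of the scores. Showing
that this one quantity vanishes proves Chen's main theorem under its original
assumptions. The theorem for the iteratively computed estimator also follows,
with a weaker requirement on the numerical tolerance.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The standard errors of \citet{white1980} and \citet{liang1986} can be
inconsistent when a regression has many controls. One remedy is to reweight
products of residuals so that the variance estimator is exactly unbiased.
This idea goes back to \citet{hartley1969} and to the minimum norm quadratic
unbiased estimator (MINQUE) of \citet{rao1970,rao1971}. Its many-controls
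asymptotics were developed by \citet{cattaneo2018} for independent errors and
by \citet{dadamo2018} for clusters of bounded size.

\citet{chen2026a} studies a minimum-norm estimator of this kind, called the
\emph{Riesz variance estimator}. Theorem~1 of that paper justifies the
resulting $t$-statistic with growing clusters and unrestricted dependence
inside them, under conditions modeled on \citet{djogbenou2019}. The proof
draws on a Hilbert-space representation of the variance and on four
preliminary lemmas. It verifies a Lyapunov condition of order $2+\lambda$ for
the coefficient, and then makes a separate second-moment calculation for the
variance estimator.

The closest later work is \citet{jing2026}. They prove consistency of MINQUE
in two stages: the estimator is close to an infeasible one built from the
true errors, and the infeasible one is consistent. Their one-way clustering
result needs no bound on cluster sizes. It does require the eigenvalues of
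the cluster covariance matrices to be bounded above and away from zero
(their Assumption~4). This excludes singular covariances and common shocks in
growing clusters, so their result does not contain Chen's theorem. The
companion paper \citet{chen2026b} concerns identification and leaves the
asymptotics to \citet{chen2026a}.

\paragraph{Contributions.}
\textit{First}, this paper gives a shorter, self-contained proof of Chen's
Theorem~1. Lyapunov's ratio turns out to be the diagonal part of the sum that
bounds the mean squared error of the variance estimator, so normality needs
no estimate of its own. The proof also needs no representation theorem, no
cluster-by-cluster bounds on the regressors, and no intermediate estimator.

\textit{Second}, the same estimate gives Chen's Theorem~2, on the estimator
computed by the LSQR algorithm, without any Krylov convergence theory and for
a wider range of tolerances.

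The ingredients are not new. The identity for the diagonal blocks is Rao's
unbiasedness constraint, which is also the starting point of
\citet{jing2026}. Lemma~\ref{lem:quad} is an instance of the orthogonality
argument of \citet{hoeffding1948}. It appears in substance in Step~2 of
Chen's proof, and \citet[Theorem~1.8]{bryson2021} prove a related bound. The
link between asymptotic normality and the sum of squared summands goes back
to \citet{raikov1938}. What this paper adds is the reduction of the whole
theorem to one quantity. As in the original proof, the only limit theorems
used are those of Lyapunov and Slutsky.

\paragraph{Organization.}
Section~\ref{sec:motivation} explains the idea. Section~\ref{sec:model}
defines the model and the estimator, Section~\ref{sec:theory} states the
assumptions and theorems, and Section~\ref{sec:conclusion} concludes. All
proofs are in the Appendix.

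\section{Motivation}\label{sec:motivation}

Write the standardized estimation error as a sum $\sum_g S_g$ of independent
cluster scores. The ratio of the estimated variance to the true variance is a
quadratic form in the errors, hence a sum $\sum_{g,h}T_{gh}$ over pairs of
clusters. The equation defining the Riesz estimator says that $T_{gg}=S_g^2$.
Now let
\[
  \Lambda=\sum_{g,h}\E T_{gh}^2 .
\]
The diagonal of this sum is $\sum_g\E S_g^4$, which is Lyapunov's ratio. The
whole sum, doubled, bounds the variance of $\sum_{g,h}T_{gh}$, because terms
attached to different sets of clusters are uncorrelated. Thus $\Lambda\to0$
gives normality and consistency together.

\section{Econometric Model}\label{sec:model}

The $n$ observations form $G$ clusters of sizes $N_1,\dots,N_G$, and
$N:=\max_g N_g$. Subscripts $g$ and $gh$ denote the corresponding blocks of
vectors and matrices. The regression is
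\[
  Y=X\beta+W\gamma+U,
\]
where $\beta$ has fixed dimension $k$ and the number of controls in $W$ may
grow. Let $\widetilde X$, with rows $\tilde x_{gi}'$, be the residual from
regressing $X$ on $W$, and put $\Gamma_n:=\widetilde X'\widetilde X/n$. Let
$M$ be the orthogonal projection onto the orthogonal complement of the
columns of $[X\;W]$. The OLS residual is then $\widehat U=MU$.

Fix a unit vector $a\in\mathbb R^k$ and set $z:=\widetilde X\Gamma_n^{-1}a$.
With $\Sigma_g:=\E[U_gU_g'\mid X,W]$, the OLS error in direction $a$ and the
variance to be estimated are
\begin{equation}\label{eq:ols}
  a'(\widehat\beta-\beta)=\frac1n\sum_g z_g'U_g,
  \qquad
  V=\frac1{n^2}\sum_g z_g'\Sigma_g z_g .
\end{equation}
For an $n\times n$ matrix $D$, let $\mathcal A^\ast(D)$ be the block-diagonal
part of $MDM$. Let $R^\star$ be block diagonal with blocks $z_gz_g'$. The
Riesz estimator is
\begin{equation}\label{eq:riesz}
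  \VR:=\frac1{n^2}\,\widehat U'D^\star\widehat U,
  \qquad
  D^\star:=(\mathcal A^\ast)^+R^\star,
\end{equation}
where ${}^+$ is the Moore--Penrose inverse for the Frobenius norm. This is
Definition~2 of \citet{chen2026a}. That paper divides the Frobenius norm by
$n$ on both the domain and the codomain of $\mathcal A^\ast$, which changes
neither the pseudoinverse nor its operator norm.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

These are Assumptions 1--5 of \citet{chen2026a}. All bounds are uniform in
$n$.

\begin{assumption}[Sampling]\label{A1}
$G\to\infty$. Given $(X,W)$, the vectors $U_1,\dots,U_G$ are independent and
have mean zero.
\end{assumption}

\begin{assumption}[Moment bounds]\label{A2}
There is a $\lambda\in(0,2]$ for which $\E[|u_{gi}|^{4+2\lambda}\mid X,W]$ and
$N_g^{-1}\sum_i\big(\E\|\tilde x_{gi}\|^{4+2\lambda}
+\E\|w_{gi}\|^{4+2\lambda}\big)$ are uniformly bounded.
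\end{assumption}

\begin{assumption}[Cluster sizes]\label{A3}
Some nonrandom sequence $\mu_n\to\infty$ satisfies
$\mu_nV\xrightarrow{p}\nu_a\in(0,\infty)$ and
$\mu_n^{(2+\lambda)/(2+2\lambda)}N/n\to0$.
\end{assumption}

\begin{assumption}[Design regularity]\label{A4}
The eigenvalues of $W'W/n$ are bounded away from zero, and
$\Gamma_n\xrightarrow{p}\Gamma_0\succ0$.
\end{assumption}

\begin{assumption}[Identification and stability]\label{A5}
For large $n$, $R^\star$ lies in the range of $\mathcal A^\ast$. There is a
constant $c$ with $\|(\mathcal A^\ast)^+R\|_F\le c\|R\|_F$ for every $R$ in
that range.
\end{assumption}

\subsection{Main Results}

\begin{theorem}[Chen, 2026a, Theorem 1]\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A5},
\begin{align}
  V^{-1/2}a'(\widehat\beta-\beta)&\xrightarrow{d}\mathcal N(0,1),
     \label{eq:clt}\\
  \VR/V&\xrightarrow{p}1, \label{eq:cons}\\
  \VR^{-1/2}a'(\widehat\beta-\beta)&\xrightarrow{d}\mathcal N(0,1).
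     \label{eq:t}
\end{align}
\end{theorem}

The statistic in \eqref{eq:t} may be given any value when $\VR\le0$. By
\eqref{eq:cons}, the probability of that event tends to zero.

In practice $D^\star$ is approximated by LSQR \citep{paige1982}, started at
zero. The algorithm uses only $(X,W)$. Each iterate is a linear combination
of images under the adjoint of $\mathcal A^\ast$, and so is orthogonal to
$\ker\mathcal A^\ast$. The next theorem needs nothing else about the
algorithm.

\begin{theorem}[Feasible implementation]\label{thm:lsqr}
Let Assumptions~\ref{A1}--\ref{A5} hold. Let $\widehat D$ be a function of
$(X,W)$, orthogonal to $\ker\mathcal A^\ast$, with
\[
  \|\mathcal A^\ast(\widehat D)-R^\star\|_F\le\tau_n\|R^\star\|_F,
  \qquad \mu_n\tau_nN/n\to0 .
\]
Then \eqref{eq:cons} and \eqref{eq:t} hold with
$\VL:=n^{-2}\widehat U'\widehat D\widehat U$ in place of $\VR$.
\end{theorem}

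Chen's Theorem~2 assumes $\mu_n\tau_n\sqrt{N/n}\to0$, which is stronger
because $N\le n$. With bounded clusters and $\mu_n=n$, that condition is
$\tau_n=o(n^{-1/2})$, whereas Theorem~\ref{thm:lsqr} asks only for
$\tau_n\to0$.

\begin{remark}[What the proof uses]
Assumptions~\ref{A2}--\ref{A4} enter only through the following facts:
$\mu_n^2(N/n)^3\to0$, and the quantities
\[
  \max_{g,i}\E[u_{gi}^4\mid X,W],\qquad
  \frac1n\sum_{g,i}\|\tilde x_{gi}\|^4,\qquad
  \|\Gamma_n^{-1}\|_{\mathrm{op}},\qquad
  (\mu_nV)^{-1}
\]
are $O_p(1)$. Fourth moments therefore suffice, the controls need no moment
condition, and neither $\Gamma_n$ nor $\mu_nV$ has to converge.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The diagonal terms of the Riesz estimator are the squared scores. A bound
that makes the estimator concentrate therefore also makes the coefficient
asymptotically normal, and one such bound proves the main theorem of
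\citet{chen2026a}. Assumption~\ref{A5} is a hypothesis here, as it is there.
For primitive conditions giving stability of this type in two-way
fixed-effects designs, see \citet{jing2026}.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemma}

\begin{prelemma}\label{lem:quad}
Let $U_1,\dots,U_G$ be independent mean-zero vectors of dimension at most
$N$, whose coordinates have fourth moments at most $\kappa$. For a nonrandom
matrix $K$, put $T_{gh}:=U_g'K_{gh}U_h$. Then $\E[U'KU]=\sum_g\E T_{gg}$ and
\[
  \tfrac12\Var(U'KU)\;\le\;\sum_{g,h}\E T_{gh}^2\;\le\;\kappa N^2\|K\|_F^2 .
\]
\end{prelemma}

\begin{proof}
By Cauchy--Schwarz, $T_{gh}^2\le\|K_{gh}\|_F^2\|U_g\|^2\|U_h\|^2$. The product
$\|U_g\|^2\|U_h\|^2$ is a sum of at most $N^2$ terms $u_{gi}^2u_{hj}^2$, each
with mean at most $\kappa$. This gives the second inequality.

Next, $U'KU-\sum_g\E T_{gg}$ is the sum of the terms $T_{gg}-\E T_{gg}$ and
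$T_{gh}+T_{hg}$, $g<h$. Each term averages to zero over any one cluster that
it involves. Of two distinct terms, one involves a cluster that the other
does not, and averaging first over that cluster shows that they are
orthogonal. This gives the mean, and
\[
  \Var(U'KU)=\sum_g\Var(T_{gg})+\sum_{g<h}\E(T_{gh}+T_{hg})^2
  \le2\sum_{g,h}\E T_{gh}^2 . \qedhere
\]
\end{proof}

\section{Proof of Theorems}

Write $\E_\ast$ for expectation given $(X,W)$. By Assumption~\ref{A2}, the
moments $\E_\ast u_{gi}^4$ are bounded by a constant $\kappa$. We work on the
event that $\Gamma_n$ is invertible and $V>0$. It depends only on $(X,W)$,
and its probability tends to one.

We use Lyapunov's theorem \citep[Theorem~27.3]{billingsley1995} in the
following form, where $\Phi$ is the standard normal distribution function.
\emph{For each $x$ and $\varepsilon>0$ there is an $\eta>0$ such that
$|\Pr(\sum_gS_g\le x)-\Phi(x)|\le\varepsilon$ whenever the $S_g$ are
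independent with mean zero, $\sum_g\E S_g^2=1$ and $\sum_g\E S_g^4\le\eta$.}
(Counterexamples for $\eta=1,\frac12,\frac13,\dots$ would form a triangular
array contradicting the usual statement.)

\paragraph{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Define
\[
  S_g:=\frac{z_g'U_g}{n\sqrt V},\qquad
  K:=\frac{MD^\star M}{n^2V},\qquad
  T_{gh}:=U_g'K_{gh}U_h,\qquad
  \Lambda_n:=\sum_{g,h}\E_\ast T_{gh}^2 .
\]
By \eqref{eq:ols} and \eqref{eq:riesz},
\[
  V^{-1/2}a'(\widehat\beta-\beta)=\sum_gS_g,\qquad
  \sum_g\E_\ast S_g^2=1,\qquad
  \VR/V=U'KU .
\]
Assumption~\ref{A5} gives $\mathcal A^\ast(D^\star)=R^\star$, that is,
$(MD^\star M)_{gg}=z_gz_g'$. Hence
\begin{equation}\label{eq:key}
  T_{gg}=S_g^2 .
\end{equation}

\medskip\noindent
\emph{Step 1: The estimate.}
Assumption~\ref{A2} gives $\sum_{g,i}\E\|\tilde x_{gi}\|^4=O(n)$. By
Cauchy--Schwarz, Markov's inequality and Assumption~\ref{A4},
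\begin{equation}\label{eq:R}
  \|R^\star\|_F^2=\sum_g\|z_g\|^4
  \le N\sum_{g,i}z_{gi}^4
  \le N\|\Gamma_n^{-1}\|_{\mathrm{op}}^4\sum_{g,i}\|\tilde x_{gi}\|^4
  =O_p(nN).
\end{equation}
Since $M$ is an orthogonal projection,
$\|MD^\star M\|_F\le\|D^\star\|_F\le c\|R^\star\|_F$. Apply
Lemma~\ref{lem:quad} conditionally on $(X,W)$ to get
\[
  \Lambda_n\le\frac{\kappa N^2c^2\|R^\star\|_F^2}{n^4V^2}
  =O_p\Big(\big(\mu_n^{2/3}N/n\big)^3\Big)=o_p(1).
\]
The last two equalities use Assumption~\ref{A3} and the fact that
$\frac23\le\frac{2+\lambda}{2+2\lambda}$ for $\lambda\le2$.

\medskip\noindent
\emph{Step 2: Its consequences.}
By \eqref{eq:key} and Lemma~\ref{lem:quad}, $\E_\ast[U'KU]=1$ and
\[
  \sum_g\E_\ast S_g^4\le\Lambda_n,
  \qquad
  \E_\ast\big(\VR/V-1\big)^2\le2\Lambda_n .
\]
Fix $x$ and $\varepsilon>0$, and take $\eta$ from Lyapunov's theorem. Apply
that theorem and Chebyshev's inequality conditionally on $(X,W)$, and then
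average over $(X,W)$:
\begin{align*}
  \Big|\Pr\Big(\sum_gS_g\le x\Big)-\Phi(x)\Big|
    &\le\varepsilon+\Pr(\Lambda_n>\eta)+o(1),\\
  \Pr\big(|\VR/V-1|>\varepsilon\big)
    &\le2\varepsilon+\Pr(\Lambda_n>\varepsilon^3)+o(1).
\end{align*}
By Step~1, these prove \eqref{eq:clt} and \eqref{eq:cons}. Slutsky's theorem
then gives \eqref{eq:t}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lsqr}}
\begin{proof}
Put $\Delta:=M(\widehat D-D^\star)M$, so that $\VL-\VR=U'\Delta U/n^2$. The
matrix $\widehat D-D^\star$ is orthogonal to $\ker\mathcal A^\ast$, so it
equals $(\mathcal A^\ast)^+\big(\mathcal A^\ast(\widehat D)-R^\star\big)$.
Assumption~\ref{A5} therefore gives $\|\Delta\|_F\le c\tau_n\|R^\star\|_F$.

Since $\|\Sigma_g\|_F\le\E_\ast\|U_g\|^2\le\sqrt\kappa\,N_g$, Cauchy--Schwarz
yields
\[
  \big(\E_\ast[U'\Delta U]\big)^2
  =\Big(\sum_g\operatorname{tr}(\Delta_{gg}\Sigma_g)\Big)^2
  \le\|\Delta\|_F^2\sum_g\kappa N_g^2
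  \le\kappa nN\|\Delta\|_F^2 .
\]
By Lemma~\ref{lem:quad}, the conditional variance of $U'\Delta U$ is at most
$2\kappa N^2\|\Delta\|_F^2$. Adding the two bounds and using $N\le n$ and
\eqref{eq:R},
\[
  \E_\ast\bigg(\frac{\VL-\VR}{V}\bigg)^2
  \le\frac{3\kappa nNc^2\tau_n^2\|R^\star\|_F^2}{n^4V^2}
  =O_p\Big(\big(\mu_n\tau_nN/n\big)^2\Big)=o_p(1).
\]
Chebyshev's inequality, applied as in Step~2 above, gives
$(\VL-\VR)/V\xrightarrow{p}0$. Both claims now follow from
Theorem~\ref{thm:main} and Slutsky's theorem.
\end{proof}

\end{document}
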